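# Geometric means of quasi-Toeplitz matrices with bounded symbols: necessary and sufficient conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A_i=T(a_i)+E_i$, $i=1,\dots,p$, be positive definite semi-infinite matrices, where $T(a_i)$ is a Toeplitz matrix with an essentially bounded scalar symbol and $E_i$ is compact. Let $G$ be their ALM, NBMP, weighted or Karcher mean. It is known that $G$ is Toeplitz plus compact when the symbols are continuous. We prove that $G$ has this form if and only if all the ratios $a_i/a_j$ have vanishing mean oscillation. If the $E_i$ lie in a Schatten class $\mathcal S_q$, $0<q<\infty$, then $G$ is Toeplitz plus $\mathcal S_q$ if and only if the ratios lie in the Besov class $B_{2q}^{1/(2q)}$.

If the symbols are in the Wiener algebra and the absolute row sums of the $E_i$ are finite and tend to zero, then $G$ has the same properties, and the ALM, NBMP and weighted iterations converge in the infinity norm. No further regularity is needed. For Toeplitz inputs, we also bound the numerical size and rank of the correction in the banded case, and give a closed formula for $\det(T(g)^{-1}G)$ when the correction is of trace class, where $g$ is the geometric mean of the symbols.

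**Keywords:** quasi-Toeplitz matrix, operator mean, Karcher mean, Hankel operator, Schatten class, Wiener algebra.

## 1 Introduction

Two positive definite matrices have a canonical geometric mean, while three or more have many. The most used are the ALM mean [1], the NBMP mean [7, 16], its weighted version [14], and the Karcher mean. All of them make sense for operators on a Hilbert space; for the Karcher mean see [15], and [13] for $C^*$-algebras.

The Toeplitz structure, which is typical of covariance matrices of stationary signals, is destroyed by these means. Bini, Iannazzo and Meng [3] discovered that it survives up to a compact term. Consider positive definite *quasi-Toeplitz* matrices $A_i=T(a_i)+E_i$, where $T(a_i)$ is the semi-infinite Toeplitz matrix with symbol $a_i$ and $E_i$ is compact. They proved that, if the $a_i$ are continuous, then each of the above means is $T(g)+K$, where $g$ is the geometric mean of the symbols and $K$ is compact. They also proved that the symbols of the ALM iterates converge in the Wiener norm, under any one of three assumptions: Hölder continuity with exponent greater than $1/2$, Hölder continuity with bounded variation, or absolute continuity with square integrable derivative. Power means and algorithms for the Karcher mean are treated in [4].

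More recently, Ferri, Loi, Serra-Capizzano and Tento [11] showed that the Karcher mean preserves block multilevel generalized locally Toeplitz sequences whose symbols are positive definite almost everywhere. This determines the asymptotic spectral distribution of means of large Toeplitz matrices. A distribution result does not detect $o(n)$ outlying singular values, so it does not decide whether the correction is compact.

These works leave three questions open. The first is for which bounded symbols the mean is quasi-Toeplitz. The second is how fast the singular values of $K$ decay, which governs the cost of storing $K$ in the arithmetic of [6]. The third is whether $K$ is bounded in the infinity norm when the symbols are in the Wiener algebra, since the Wiener norm estimates of [3] control only the Toeplitz part.

Our main result, Theorem 8, answers the first two questions. Let $\mathcal I$ be any quasi-Banach ideal of compact operators, and let $A_i=T(a_i)+E_i$ be positive definite, with scalar symbols $a_i\in L^\infty$ and $E_i\in\mathcal I$. Then the mean is a Toeplitz matrix plus an element of $\mathcal I$ if and only if
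$$H(a_i/a_j)^*H(a_i/a_j)\in\mathcal I\qquad\text{for all }i,j,$$
where $H(f)$ is the Hankel matrix of $f$. The condition depends neither on the mean nor on the $E_i$. For compact operators it says that the ratios have vanishing mean oscillation, and for Schatten classes it is a Besov condition.

The third question is answered by Theorem 10. For symbols in the Wiener algebra and corrections whose absolute row sums are finite and tend to zero, the mean is a matrix of the same kind, and the whole iterates converge in the infinity norm. The three regularity assumptions of [3] are not needed.

The starting point is the representation of operator monotone functions of several variables as Schur complements of linear pencils, due to Pálfia [17, 18]; see also [19], and [12] for means of two variables. We deduce from it that, for Toeplitz inputs, $K$ lies between two multiples of $H(v)^*H(v)$, for a vector valued function $v$ from which the ratios of the symbols can be recovered. The classical theory of Hankel operators [20] then applies.

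Section 2 collects the tools, and Section 3 contains the main theorems. Section 4 bounds the size and the rank of $K$ for banded Toeplitz matrices. Section 5 deals with finite Toeplitz matrices and derives the determinant formula. Section 6 lists some open issues.

## 2 Preliminaries

### 2.1 Notation

Hilbert spaces are complex and separable, and $\|\cdot\|$ is the Hilbert space norm or the induced operator norm. An operator $A$ is positive definite if $A\ge mI$ for some $m>0$. A bar denotes entrywise conjugation. Operations on a tuple $A=(A_1,\dots,A_p)$ act on each component.

We regard $\ell^2=\ell^2(\{1,2,\dots\})$ as a subspace of $\ell^2(\mathbb Z)$, with orthogonal projection $P$, and we set $Q=I-P$. The projection onto the coordinates $1,\dots,n$ is $P_n$. For a bounded function $f$ on the unit circle $\mathbb T$, with Fourier coefficients $\hat f(k)$, the Laurent, Toeplitz and Hankel matrices of $f$ are
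$$\Lambda(f)=(\hat f(j-i))_{i,j\in\mathbb Z},\qquad T(f)=P\Lambda(f)P,\qquad H(f)=Q\Lambda(f)P.$$
The matrix $\Lambda(f)$ represents multiplication by $f$, so that $\|\Lambda(f)\|=\|f\|_\infty$.

We use the same notation when $f$ takes values in a Hilbert space $\mathcal E$ or in the algebra $\mathcal B(\mathcal E)$ of bounded operators on it. In the first case, $\Lambda(f)$ maps $\ell^2(\mathbb Z)$ into $\mathcal E\otimes\ell^2(\mathbb Z)$, where $P$ stands for $I\otimes P$. We call such an $f$ *real* if its coordinates in a fixed orthonormal basis of $\mathcal E$ are real.

### 2.2 Operator ideals and Hankel matrices

By an *ideal* we mean a nonzero two-sided ideal $\mathcal I$ of compact operators which is complete in a quasi-norm such that $\|XEY\|_{\mathcal I}\le\|X\|\,\|E\|_{\mathcal I}\|Y\|$. Examples are the set $\mathcal K$ of all compact operators, and the Schatten classes $\mathcal S_q$, $0<q<\infty$, of operators with $q$-summable singular values.

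Membership and quasi-norm depend only on the singular values, so they make sense for operators between different spaces. If $0\le X\le Y$ and $Y\in\mathcal I$, then $X\in\mathcal I$. By the Aoki–Rolewicz theorem, there are $C$ and $\tau\in(0,1]$ such that
$$\Big\|\sum_kX_k\Big\|_{\mathcal I}\le C\Big(\sum_k\|X_k\|_{\mathcal I}^\tau\Big)^{1/\tau}.\tag{1}$$
In particular, a series $\sum_{\alpha\in\mathbb N^p}X_\alpha$ converges in $\mathcal I$ if $\|X_\alpha\|_{\mathcal I}=O(r^{|\alpha|})$ for some $r<1$.

The set $\sqrt{\mathcal I}=\{X:X^*X\in\mathcal I\}$ is again an ideal, with quasi-norm $\|X^*X\|_{\mathcal I}^{1/2}$. This follows from (1) and the inequality $(\sum X_k)^*(\sum X_k)\le(\sum\lambda_k)\sum\lambda_k^{-1}X_k^*X_k$, valid for $\lambda_k>0$. We have $\sqrt{\mathcal K}=\mathcal K$ and $\sqrt{\mathcal S_q}=\mathcal S_{2q}$.

Let VMO be the space of functions whose mean oscillation on an arc tends to zero uniformly with the length of the arc, and let $B_r^{1/r}=B^{1/r}_{r,r}(\mathbb T)$ be the Besov class. Part (i) below is due to Hartman and Sarason, and part (ii) to Peller and, for $r<1$, also to Semmes.

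**Theorem 1** ([20, Chapters 1 and 6]). *Let $f\in L^\infty$ be real valued.*

*(i) $H(f)$ is compact if and only if $f\in\mathrm{VMO}$.*

*(ii) For $0<r<\infty$, $H(f)\in\mathcal S_r$ if and only if $f\in B_r^{1/r}$.*

The class $B_2^{1/2}$ is described by the condition $\sum_k|k|\,|\hat f(k)|^2<\infty$.

For scalar or vector valued $f$, put
$$\delta(f)=\Lambda(f)P-P\Lambda(f)=H(f)-P\Lambda(f)Q.$$
If $f$ is real, then $P\Lambda(f)Q$ is obtained from $\overline{H(f)}$ by relabelling rows and columns. Thus, for real $f$ and any ideal $\mathcal J$,
$$H(f)\in\mathcal J\iff\delta(f)\in\mathcal J.\tag{2}$$
Let $\mathcal A_{\mathcal J}$ be the set of real scalar functions $f\in L^\infty$ with $H(f)\in\mathcal J$.

**Lemma 2.** *(i) $\mathcal A_{\mathcal J}$ is a real algebra. If $f\in\mathcal A_{\mathcal J}$ and $1/f\in L^\infty$, then $1/f\in\mathcal A_{\mathcal J}$.*

*(ii) Let $\sigma_1,\dots,\sigma_p\in\mathcal A_{\mathcal J}$ satisfy $\|\sigma_i\|_\infty<1$, and let $(c_\alpha)_{\alpha\in\mathbb N^p}$ be a bounded family in $\mathcal E$. Then $\delta(\sum_\alpha c_\alpha\sigma^\alpha)\in\mathcal J$.*

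*Proof.* Part (i) follows from (2) and from the rules
$$\delta(f_1f_2)=\Lambda(f_1)\delta(f_2)+\delta(f_1)\Lambda(f_2),\qquad\delta(1/f)=-\Lambda(1/f)\delta(f)\Lambda(1/f).$$
For part (ii), choose $r\in(0,1)$ with $\|\sigma_i\|_\infty\le r$. The first rule writes $\delta(\sigma^\alpha)$ as a sum of $|\alpha|$ terms, each of quasi-norm at most $r^{|\alpha|-1}\max_i\|\delta(\sigma_i)\|_{\mathcal J}$. By (1), the quasi-norm of $c_\alpha\otimes\delta(\sigma^\alpha)$ decays geometrically in $|\alpha|$, so the series converges in $\mathcal J$. ∎

### 2.3 Means of operators

We call a *mean* any rule $G$ that assigns a positive definite operator to each $p$-tuple of positive definite operators on a Hilbert space, and has the following properties.

- (M1) $G(I,\dots,I)=I$.
- (M2) $G(A)\le G(A')$ if $A_i\le A_i'$ for all $i$.
- (M3) $G(V^*AV)=V^*G(A)V$ for every invertible $V$, possibly acting between different spaces.
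- (M4) $G(A\oplus A')=G(A)\oplus G(A')$.
- (M5) $G(\overline A)=\overline{G(A)}$ on $\mathbb C^n$ and on $\ell^2$.

We call $G$ *geometric* if on scalars $G(t)=t_1^{w_1}\cdots t_p^{w_p}$, where $w_i>0$ and $\sum_iw_i=1$. By (M1)–(M3), a mean is positively homogeneous and norm continuous, and $mI\le A_i\le MI$ implies $mI\le G(A)\le MI$.

The coordinate maps and $A\#_sB=A^{1/2}(A^{-1/2}BA^{-1/2})^sA^{1/2}$, $0\le s\le1$, are means. So are compositions of means and their pointwise limits in norm. The ALM, NBMP and weighted means are defined recursively, as the common limit in norm of
$$A_i^{(k+1)}=A_i^{(k)}\#_{s_i}G_i'\big((A_j^{(k)})_{j\ne i}\big),\qquad A_i^{(0)}=A_i.\tag{3}$$
Here $G_i'$ is the corresponding mean of $p-1$ variables, and $s_i$ equals $1$, $1-1/p$ and $1-w_i$, respectively; see [3, Section 3] and the references there. Hence these three are geometric means in our sense, and each map $A\mapsto A_i^{(k)}$ is a mean.

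The Karcher mean is the unique positive definite solution of $\sum_iw_i\log(X^{-1/2}A_iX^{-1/2})=0$. It is monotone and congruence invariant [15], and the other properties follow from uniqueness. Hence it is also a geometric mean.

**Lemma 3.** *If $G$ is a mean and $V$ is bounded below, then $V^*G(A)V\le G(V^*AV)$. Moreover, $G$ is jointly concave.*

*Proof.* By (M3), we may assume that $V$ is the inclusion of a closed subspace. Given $\varepsilon>0$, we have $A_i\le(1+\varepsilon)V^*A_iV\oplus cI$ for $c$ large enough. Apply (M2) and (M4), compress to the subspace, and let $\varepsilon\to0$. Concavity follows by applying the inequality to $A\oplus A'$ and $V\xi=\sqrt s\,\xi\oplus\sqrt{1-s}\,\xi$. ∎

The next result is the homogeneous case of Pálfia's representation [17, 18], which rests on the separation argument of Effros and Winkler [10]. We include a proof along those lines, because we need real coefficients and infinite dimensional arguments.

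**Theorem 4.** *For every mean $G$ there are a Hilbert space $\mathcal E$, a unit vector $e\in\mathcal E$, and operators $B_i\ge0$ on $\mathcal E$ with $\sum_iB_i=I$, such that for every positive definite tuple $A$,*
$$G(A)^{-1}=J^*L(A)^{-1}J,\qquad\text{where}\quad L(A)=\sum_iB_i\otimes A_i,\quad J\xi=e\otimes\xi.\tag{4}$$
*Equivalently,*
$$\langle G(A)\xi,\xi\rangle=\min\{\langle L(A)y,y\rangle:\ J^*y=\xi\}.\tag{5}$$
*The vector $e$ and the operators $B_i$ can be chosen real in an orthonormal basis of $\mathcal E$.*

*Proof.* For any such $B_i$, the operator $L(Z)$ is the compression of $\bigoplus_iI\otimes Z_i$ by the isometry $(B_i^{1/2}\otimes I)_i$. Therefore
$$\|L(Z)\|\le\max_i\|Z_i\|,\tag{6}$$
and $mI\le A_i\le MI$ implies $mI\le L(A)\le MI$. For $e\neq0$, the minimum in (5) is the quadratic form of $S(A):=(J^*L(A)^{-1}J)^{-1}$.

*Step 1.* Fix a positive definite tuple $X$ on a space $\mathcal H$ and a vector $x\ne0$. We construct $B_i$ and $e\ne0$ such that $S(X)x=G(X)x$.

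The function $Y\mapsto\langle G(Y)x,x\rangle$ is continuous, concave, homogeneous and positive on an open cone. The Hahn–Banach theorem gives positive functionals $\varphi_i$ on $\mathcal B(\mathcal H)$ such that $\langle G(Y)x,x\rangle\le\sum_i\varphi_i(Y_i)$, with equality at $Y=X$.

Let $Y$ now act on any space $\mathcal H'$, and let $V:\mathcal H\to\mathcal H'$ be bounded. Apply Lemma 3 to $Y\oplus I$ and to the map $\xi\mapsto V\xi\oplus\varepsilon\xi$, and let $\varepsilon\to0$. We get
$$\langle G(Y)Vx,Vx\rangle\le\sum_i\varphi_i(V^*Y_iV).\tag{7}$$

Let $\mathcal E$ be the Hilbert space obtained from the bounded functionals $f:\mathcal H\to\mathbb C$ with the semi-inner product $\langle f,f'\rangle=\sum_i\varphi_i(f'^*f)$. Define $B_i$ by $\langle B_if,f'\rangle=\varphi_i(f'^*f)$. Taking $\mathcal H'=\mathbb C$ and $Y_i=1$ in (7) gives $|f(x)|^2\le\langle f,f\rangle$. Hence $f(x)=\langle f,e\rangle$ for some nonzero $e\in\mathcal E$.

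A finite rank operator $V=\sum_ky_kf_k$, with $y_k\in\mathcal H'$, corresponds to the vector $y=\sum_kf_k\otimes y_k$. We have $J^*y=Vx$, and the right-hand side of (7) equals $\langle L(Y)y,y\rangle$. Since these vectors are dense, $G(Y)\le S(Y)$ for every $Y$.

Choose finite rank orthogonal projections $V_n\uparrow I$ on $\mathcal H$ with $V_nx=x$. On compact operators, $\varphi_i=\operatorname{tr}(\Phi_i\,\cdot)$ for some $\Phi_i\in\mathcal S_1$. Thus
$$\lim_n\varphi_i(V_nX_iV_n)=\operatorname{tr}(\Phi_iX_i)=\lim_n\varphi_i(X_i^{1/2}V_nX_i^{1/2})\le\varphi_i(X_i).$$
Using the vectors that correspond to $V_n$ as competitors in the minimum, we obtain $\langle S(X)x,x\rangle\le\sum_i\varphi_i(X_i)=\langle G(X)x,x\rangle$. Since $S(X)-G(X)\ge0$, it follows that $S(X)x=G(X)x$.

*Step 2.* Fix a tuple $A$. Consider a countable family formed by $A$ and, for every $n$, by a dense set of tuples of $n\times n$ Hermitian matrices with spectra in $[1/2,3/2]$. Let $X$ be the direct sum of infinitely many copies of each member. Choose $x$ so that its components in the copies of each member span a dense subspace of the space on which that member acts.

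Both $S$ and $G$ respect direct sums, so Step 1 gives $S=G$ on the family. By continuity, $S=G$ on all matrix tuples with spectra in $[1/2,3/2]$. In particular $\|e\|=1$.

If $Z_i=Z_i^*$ and $\|Z_i\|<1$, then (6) gives
$$S(I-Z)^{-1}=\sum_{k\ge0}\ \sum_{i_1,\dots,i_k}\langle B_{i_1}\cdots B_{i_k}e,e\rangle\,Z_{i_1}\cdots Z_{i_k}.$$
A noncommutative polynomial that vanishes on Hermitian matrices of all sizes is zero. Hence the coefficients of this series are determined by $G$ alone. By homogeneity they determine $S$, which is therefore independent of $A$. This proves (4).

By (M5), the coefficients are real. Replace $\mathcal E$ by the closed span of the vectors $B_{i_1}\cdots B_{i_k}e$. These vectors have real inner products, so the Gram–Schmidt process gives the required basis. ∎

For $t\in(0,\infty)^p$, write $L(t)=\sum_it_iB_i$ and define
$$v(t)=G(t)L(t)^{-1}e\in\mathcal E.$$
The function $v$ is real and homogeneous of degree zero. From $1/G(t)=\langle L(t)^{-1}e,e\rangle$ and its derivative with respect to $t_i$, we get
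$$\langle v(t),e\rangle=1,\qquad L(t)v(t)=G(t)e,\qquad\langle B_iv(t),v(t)\rangle=\partial_iG(t).\tag{8}$$

By (6) and Cauchy's estimates, the coefficients of the polynomial $(\sum_i\zeta_iB_i)^k$ in $\zeta\in\mathbb C^p$ have norm at most $1$. Consequently, if $b_1,\dots,b_p$ are positive functions bounded away from zero and bounded above by $c$, then
$$L(b)^{-1}e=c^{-1}\sum_{\alpha\in\mathbb N^p}c_\alpha\sigma^\alpha,\qquad\sigma_i=1-b_i/c,\quad\|\sigma_i\|_\infty<1,\quad\|c_\alpha\|\le1.\tag{9}$$

### 2.4 Quasi-Toeplitz matrices with bounded symbols

Let $U$ be the forward shift on $\ell^2$. Then $U^{*n}T(a)U^n=T(a)$, while $U^{*n}EU^n\to0$ weakly for compact $E$. So a matrix $T(a)+E$ determines its symbol $a$ and its correction $E$.

**Lemma 5.** *Let $A=T(a)+E$ be positive definite, with $a\in L^\infty$ and $E\in\mathcal I$. Then $a$ is positive and bounded away from zero. Moreover, there is $\widetilde E\in\mathcal I$ such that $\widetilde A=\Lambda(a)+\widetilde E$ is positive definite on $\ell^2(\mathbb Z)$ and $P\widetilde AP=A$.*

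*Proof.* If $A\ge mI$, then $T(a)=\lim_nU^{*n}AU^n\ge mI$, whence $a\ge m$ almost everywhere. With respect to the ranges of $P$ and $Q$, set
$$\widetilde E=E\oplus H(a)\big(A^{-1}-T(a)^{-1}\big)H(a)^*.$$
It belongs to $\mathcal I$, since $A^{-1}-T(a)^{-1}=-A^{-1}ET(a)^{-1}$. The Schur complement of $A$ in $\widetilde A$ equals the Schur complement of $T(a)$ in $\Lambda(a)$, which is positive definite. ∎

### 2.5 Quasi-Toeplitz matrices with symbols in the Wiener algebra

We need matrices $X=(x_{ij})_{i,j\ge1}$ with entries in $\mathcal B(\mathcal E)$; the scalar case is $\mathcal E=\mathbb C$. Those for which
$$\|X\|_\Sigma=\max\Big\{\sup_i\sum_j\|x_{ij}\|,\ \sup_j\sum_i\|x_{ij}\|\Big\}$$
is finite form a Banach algebra, and $\|X\|\le\|X\|_\Sigma$ by the Schur test. For scalar Hermitian $X$, the norm $\|X\|_\Sigma$ is the infinity norm, and it dominates the operator norm on every $\ell^r$, $1\le r\le\infty$.

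Let $\mathcal D$ be the closure of the finitely supported matrices in this norm. A scalar Hermitian matrix is in $\mathcal D$ exactly when its absolute row sums are finite and tend to zero, which is the decay property used in [5]. Let $\mathcal W$ be the Wiener algebra of functions with $\|f\|_{\mathcal W}=\sum_k\|\hat f(k)\|<\infty$, and set
$$\mathcal{QT}_{\mathcal W}=\{T(f)+E:\ f\in\mathcal W,\ E\in\mathcal D\}.$$

Taking sums along far away rows, we see that $\|f\|_{\mathcal W}\le\|T(f)+E\|_\Sigma$. Hence $\mathcal{QT}_{\mathcal W}$ is the closure of the algebra of banded Toeplitz plus finitely supported matrices. It is therefore a Banach algebra, $\mathcal D$ is an ideal in it, and the symbol map is multiplicative.

We use the theorem of Bochner and Phillips [8]: if $f\in\mathcal W$ takes values in a unital Banach algebra and $f(z)$ is invertible for every $z\in\mathbb T$, then $f^{-1}\in\mathcal W$.

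**Lemma 6.** *If $X=T(f)+E\in\mathcal{QT}_{\mathcal W}$ is positive definite on $\mathcal E\otimes\ell^2$, then $X^{-1}\in\mathcal{QT}_{\mathcal W}$, with symbol $f^{-1}$.*

*Proof.* As in Lemma 5, we have $f(z)\ge mI$ for some $m>0$, so $f^{-1}\in\mathcal W$. Let $Y=T(f^{-1})$. Since $I-XY\in\mathcal D$, we can write $I-XY=F_1+R_1$, with $F_1$ finitely supported and $\|R_1\|_\Sigma<1$. Then $Y_1=Y(I-R_1)^{-1}$ satisfies $XY_1=I-D_1$, where $D_1=F_1(I-R_1)^{-1}$.

In the same way we find $Y_2\in\mathcal{QT}_{\mathcal W}$ such that $Y_2X=I-D_2$, where $D_2=(I-R_2)^{-1}F_2$. Therefore
$$X^{-1}=Y_1+Y_2D_1+(I-R_2)^{-1}\,(F_2X^{-1}F_1)\,(I-R_1)^{-1}.$$
The matrix $F_2X^{-1}F_1$ is finitely supported, so all the terms lie in $\mathcal{QT}_{\mathcal W}$. The symbol is $f^{-1}$ by multiplicativity. ∎

## 3 Geometric means of quasi-Toeplitz matrices

From now on, $a=(a_1,\dots,a_p)$ is a tuple of scalar symbols and $G$ is a mean. We write $g=G(a_1,\dots,a_p)$ and $v=v(a_1,\dots,a_p)$, both evaluated pointwise on $\mathbb T$. For a geometric mean, $g=a_1^{w_1}\cdots a_p^{w_p}$.

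### 3.1 Means of Toeplitz matrices

**Theorem 7.** *Let $G$ be a mean, and let $0<m\le a_i\le M$ almost everywhere. Then*
$$m\,H(v)^*H(v)\ \le\ G(T(a_1),\dots,T(a_p))-T(g)\ \le\ M\,H(v)^*H(v).$$

*Proof.* Fix $\xi\in\ell^2$ and put $y_0=\Lambda(v)\xi\in\mathcal E\otimes\ell^2(\mathbb Z)$. By (8),
$$J^*y_0=\xi,\qquad L(\Lambda(a))y_0=J\Lambda(g)\xi.$$
Call $y$ admissible if $y\in\mathcal E\otimes\ell^2$ and $J^*y=\xi$. For such $y$, the vector $u=y-y_0$ satisfies $J^*u=0$, so $\langle L(\Lambda(a))y_0,u\rangle=0$. It follows that
$$\langle L(T(a))y,y\rangle=\langle L(\Lambda(a))y,y\rangle=\langle T(g)\xi,\xi\rangle+\langle L(\Lambda(a))u,u\rangle.\tag{10}$$
The last term lies between $m\|u\|^2$ and $M\|u\|^2$. Since $Qu=-Qy_0=-H(v)\xi$, we have
$$\|u\|\ge\|H(v)\xi\|,\quad\text{with equality for the admissible vector }y=Py_0.\tag{11}$$
The claim now follows from (5). ∎

That the correction is positive semidefinite is the well-known inequality of Lemma 3. What Theorem 7 adds is that the $k$-th singular value of the correction is comparable to the square of that of $H(v)$, for every $k$.

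### 3.2 Bounded symbols

**Theorem 8.** *Let $G$ be a geometric mean, for instance the ALM, NBMP, weighted or Karcher mean, and let $\mathcal I$ be an ideal. Let $A_i=T(a_i)+E_i$, $i=1,\dots,p$, be positive definite, with $a_i\in L^\infty$ and $E_i\in\mathcal I$. The following conditions are equivalent:*

1. *$G(A_1,\dots,A_p)-T(f)\in\mathcal I$ for some $f\in L^\infty$;*
2. *$G(A_1,\dots,A_p)-T(g)\in\mathcal I$;*
3. *$H(a_i/a_j)^*H(a_i/a_j)\in\mathcal I$ for all $i,j$.*

*Moreover, condition 3 implies condition 2 for every mean, geometric or not.*

*Proof.* We first extend Theorem 7 to the present setting. Let $\widetilde A_i=\Lambda(a_i)+\widetilde E_i$ be given by Lemma 5, and choose $0<m\le M$ with $mI\le\widetilde A_i\le MI$. Put $F=L(\widetilde E)\Lambda(v)P$. Using (9) with $b=a$, we get
$$F=c^{-1}\sum_{i=1}^p\sum_\alpha(B_ic_\alpha)\otimes\widetilde E_i\Lambda(g\sigma^\alpha)P.$$
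Each term is the tensor product of a vector of norm at most $1$ with an element of $\mathcal I$, and its quasi-norm decays geometrically in $|\alpha|$. Hence $F\in\mathcal I$.

Let $\xi,y_0,y,u$ be as in the proof of Theorem 7. Adding $\langle L(\widetilde E)y,y\rangle$ to (10), with $y=y_0+u$, gives
$$\langle L(A)y,y\rangle=\langle T(g)\xi,\xi\rangle+\langle L(\widetilde A)u,u\rangle+2\operatorname{Re}\langle F\xi,u\rangle+\langle D_0\xi,\xi\rangle,$$
where $D_0=P\Lambda(v)^*F\in\mathcal I$ is self-adjoint. Moreover,
$$2|\langle F\xi,u\rangle|\le\tfrac m2\|u\|^2+\tfrac2m\|F\xi\|^2.$$
Set $D=|D_0|+\frac2mF^*F\in\mathcal I$. From (5) and (11) we obtain
$$\tfrac m2H(v)^*H(v)-D\ \le\ G(A)-T(g)\ \le\ \tfrac{3M}2H(v)^*H(v)+D.\tag{12}$$
After adding $D$ to all three members, we see that condition 2 holds if and only if $H(v)\in\mathcal J$, where $\mathcal J=\sqrt{\mathcal I}$. Observe also that condition 3 says that $a_i/a_j\in\mathcal A_{\mathcal J}$ for all $i,j$.

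*Conditions 1 and 2 are equivalent.* For $\eta\in\ell^2$, the number $\|H(v)U^n\eta\|$ is the norm of a tail of $\Lambda(v)\eta$, so it tends to zero. Since $D$ is compact, (12) shows that
$$\langle(G(A)-T(g))U^n\eta,U^n\eta\rangle\to0.$$
Under condition 1, this limit equals $\langle T(f-g)\eta,\eta\rangle$. Hence $f=g$. The converse is trivial.

*Condition 3 implies condition 2.* Put $b_i=a_i/a_1\in\mathcal A_{\mathcal J}$ and $h=L(b)^{-1}e$. By (9) and Lemma 2(ii), $\delta(h)\in\mathcal J$. Then $1/G(b)=\langle h,e\rangle$ is in $\mathcal A_{\mathcal J}$, and so is $G(b)$, by Lemma 2(i). By homogeneity, $v=v(b)=G(b)h$. The product rule for $\delta$ gives $\delta(v)\in\mathcal J$, whence $H(v)\in\mathcal J$. Up to this point we have not used that $G$ is geometric.

*Condition 2 implies condition 3.* We have $H(v)\in\mathcal J$, and $v$ is real, so $\delta(v)\in\mathcal J$ by (2). Since $G$ is geometric, the last identity in (8) reads $\langle B_iv,v\rangle=w_ig/a_i$. That is,
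$$w_i\Lambda(g/a_i)=\Lambda(v)^*(B_i\otimes I)\Lambda(v).$$
Taking the commutator with $P$, we find
$$w_i\,\delta(g/a_i)=\Lambda(v)^*(B_i\otimes I)\delta(v)-\delta(v)^*(B_i\otimes I)\Lambda(v)\in\mathcal J.$$
As $w_i>0$, we get $g/a_i\in\mathcal A_{\mathcal J}$ for every $i$. By Lemma 2(i), $a_i/a_j=(g/a_j)/(g/a_i)\in\mathcal A_{\mathcal J}$. ∎

Combining Theorems 1 and 8, we arrive at the following characterization.

**Corollary 9.** *Let $G$ be a geometric mean, and let $A_i=T(a_i)+E_i$ be positive definite, with $a_i\in L^\infty$.*

*(i) If the $E_i$ are compact, then $G(A)$ is Toeplitz plus compact if and only if $a_i/a_j\in\mathrm{VMO}$ for all $i,j$.*

*(ii) If $E_i\in\mathcal S_q$, with $0<q<\infty$, then $G(A)$ is Toeplitz plus $\mathcal S_q$ if and only if $a_i/a_j\in B_{2q}^{1/(2q)}$ for all $i,j$.*

*In both cases, when the condition holds, the Toeplitz part is $T(a_1^{w_1}\cdots a_p^{w_p})$.*

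**Remark 1.** Continuous functions are in VMO, so part (i) contains the structure theorem of [3]. A function with a jump is not in VMO. Hence, for piecewise continuous symbols, the mean is quasi-Toeplitz exactly when at each point all the symbols jump by the same factor.

Continuity, or even membership in $\mathcal W$, does not give more than compactness on the Schatten scale. For example, let $a_1=1$ and $a_2(e^{\mathrm it})=2+\sum_{k\ge1}k^{-2}\cos(2^kt)$. Then $a_2\notin B_r^{1/r}$ for every $r$, because $\sum_k2^kk^{-2r}=\infty$. So the correction of $G(T(a_1),T(a_2))$ belongs to no Schatten class.

### 3.3 Symbols in the Wiener algebra

**Theorem 10.** *Let $A_i=T(a_i)+E_i\in\mathcal{QT}_{\mathcal W}$, $i=1,\dots,p$, be positive definite matrices with scalar entries.*

*(i) For every mean $G$, we have $G(A)=T(g)+K$, with $g\in\mathcal W$ and $K\in\mathcal D$. In particular, $G(A)$ is bounded on $\ell^r$ for $1\le r\le\infty$.*

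*(ii) If $G_k$ and $G$ are means and $\|G_k(A)-G(A)\|\to0$, then $\|G_k(A)-G(A)\|_\Sigma\to0$.*

*Proof.* The matrix $L(A)$, whose entries are in $\mathcal B(\mathcal E)$, is positive definite and belongs to $\mathcal{QT}_{\mathcal W}$. By Lemma 6, $R=L(A)^{-1}\in\mathcal{QT}_{\mathcal W}$, with symbol $L(a)^{-1}$. By (4), the entries of $G(A)^{-1}$ are $\langle r_{ij}e,e\rangle$. Thus $G(A)^{-1}\in\mathcal{QT}_{\mathcal W}$, with symbol $\langle L(a)^{-1}e,e\rangle=1/g$. A second application of Lemma 6 proves (i).

For (ii), take the orthogonal sum of the representations (4) of all the $G_k$. This gives a single matrix $R\in\mathcal{QT}_{\mathcal W}$ and unit vectors $e_k$ such that $G_k(A)^{-1}=J_k^*RJ_k$, where $J_k\xi=e_k\otimes\xi$.

Given $\varepsilon>0$, choose a banded Toeplitz plus finitely supported matrix $R'$ with $\|R-R'\|_\Sigma<\varepsilon$. The matrices $J_k^*R'J_k$ form a bounded subset of a finite dimensional space, and they are within $\varepsilon$ of $G_k(A)^{-1}$ in the norm $\|\cdot\|_\Sigma$. Hence the sequence $G_k(A)^{-1}$ is relatively compact in $\mathcal{QT}_{\mathcal W}$. Its only possible limit point is $G(A)^{-1}$, so it converges to this matrix. Since inversion is continuous in a Banach algebra, (ii) follows. ∎

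**Corollary 11.** *Let $A_i=T(a_i)+E_i$ be positive definite, with $a_i\in\mathcal W$ and $E_i$ compact. Let $T(a_i^{(k)})+K_i^{(k)}$ be the ALM, NBMP or weighted iterates (3), and let $T(g)+K$ be their limit. Then $\|a_i^{(k)}-g\|_{\mathcal W}\to0$. If in addition all the $E_i$ are in $\mathcal D$, then $\|K_i^{(k)}-K\|_\Sigma\to0$.*

*Proof.* If $E_i\in\mathcal D$, both claims follow from Theorem 10(ii) and the inequality $\|f\|_{\mathcal W}\le\|T(f)+E\|_\Sigma$. By the last assertion of Theorem 8, the symbols $a_i^{(k)}$ do not depend on the $E_i$. So the first claim follows in general from the case $E_i=0$. ∎

## 4 Computational issues

In the arithmetic of [6], a correction is stored as a low rank matrix with finite support. We bound the size and the rank that are needed, uniformly over all means. The approximation tools are classical: Chebyshev polynomials as in [9], and rational approximation, whose use for bounding singular values is described in [2].

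**Theorem 12.** *Let $G$ be a mean, and let $a_1,\dots,a_p$ be trigonometric polynomials of degree at most $d$, with $0<m\le a_i\le M$. Put $\kappa=M/m$ and $K=G(T(a))-T(g)$.*

*(i) For $k\ge1$ and $n=kd$,*
$$\|K-P_nKP_n\|\le4M\sqrt\kappa\,\rho^k,\qquad\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

*(ii) For $0<\varepsilon<1$, the matrix $K$ is within $\varepsilon M$ in norm of a matrix of rank at most $C_p\,d\log(2\kappa)\log(2\kappa/\varepsilon)$, where $C_p$ depends only on $p$.*

*Proof.* If $\kappa=1$ then $K=0$. Otherwise, by homogeneity, we may assume that $m=1$ and $M=\kappa>1$. Let $\Theta$ be the projection of $\mathcal E$ onto $e^\perp$, and let $L_0(t)$ be the compression of $L(t)$ to $e^\perp$. By (8),
$$v(t)=e-L_0(t)^{-1}\Theta L(t)e.\tag{13}$$
For $t\in[1,\kappa]^p$, we also have $\|v(t)-e\|^2\le\|v(t)\|^2\le\langle L(t)v(t),v(t)\rangle=G(t)\le\kappa$.

(i) Let $r_k$ be the scaled Chebyshev polynomial of degree $k$ such that $r_k(0)=1$ and $|r_k|\le2\rho^k$ on $[1,\kappa]$. By (13), the function $v(t)-r_k(L_0(t))(v(t)-e)$ is a polynomial in $t$ of degree at most $k$. Hence $v$ is uniformly within $2\sqrt\kappa\rho^k$ of a trigonometric polynomial of degree at most $n$. The Hankel matrix of this polynomial vanishes beyond column $n$, so
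$$\|H(v)(I-P_n)\|\le2\sqrt\kappa\rho^k.$$
Theorem 7 gives $\|K^{1/2}(I-P_n)\|\le2\sqrt{M\kappa}\,\rho^k$. It remains to use $\|K\|\le M$ and $\|K-P_nKP_n\|\le2\|K(I-P_n)\|$.

(ii) Put $\lambda=\log(2\kappa)$. Let $\gamma$ be the boundary of the trapezoid $\Omega=\{x+\mathrm iy:\ \frac12\le x\le2\kappa,\ |y|\le x\}$. Formula (13) extends $v$ holomorphically to a neighbourhood of $\Omega^p$. On $\Omega^p$ we have $\operatorname{Re}L_0\ge\frac12I$ and $\|L\|\le2\sqrt2\kappa$, so $\|v\|\le7\kappa$.

For $\zeta\in\gamma$ and $x\in[1,\kappa]$, we have $|\zeta-x|\ge|\zeta|/2$. Moreover, $\int_\gamma|d\zeta|/|\zeta|=O(\lambda)$. Split $\gamma$ into $s=O(\lambda)$ arcs $\gamma_j$, with points $\zeta_j\in\gamma_j$ such that $|\zeta-\zeta_j|\le|\zeta_j|/4$ on $\gamma_j$. For $\zeta\in\gamma_j$,
$$\sum_{k=0}^{N-1}\frac{(\zeta_j-\zeta)^k}{(\zeta_j-x)^{k+1}}=\frac1{\zeta-x}\left(1-\Big(\frac{\zeta_j-\zeta}{\zeta_j-x}\Big)^N\right),$$
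so this sum approximates $1/(\zeta-x)$ with relative error at most $2^{-N}$.

Substitute it for each of the $p$ kernels in Cauchy's formula for $v$ on $\gamma^p$. We obtain a rational function $r(t)$, with denominator $\prod_{i,j}(\zeta_j-t_i)^N$ and numerator of degree at most $sN$ in each variable, such that
$$\|v(t)-r(t)\|\le\beta:=C_p'\,\kappa\lambda^p2^{-N},\qquad t\in[1,\kappa]^p.$$
Thus $r(a)=\chi/\psi$, where $\chi$ and $\psi$ are trigonometric polynomials of degree at most $\nu=pdsN$, and $\psi$ is scalar with no zeros on $\mathbb T$.

For $j>\nu$, the $j$-th column of $\Lambda(\psi)$ lies in $\ell^2$. The matrix $\Lambda(r(a))$ maps it to the $j$-th column of $\Lambda(\chi)$, which lies in $\mathcal E\otimes\ell^2$. Hence $H(r(a))$ vanishes on the closed span $\mathcal V$ of these columns of $\Lambda(\psi)$. A vector of $\ell^2$ orthogonal to $\mathcal V$ satisfies a linear recurrence that determines it from its first $2\nu$ entries. So $\mathcal V$ has codimension at most $2\nu$.

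By Theorem 7, $\langle K\xi,\xi\rangle\le M\beta^2\|\xi\|^2$ for $\xi\in\mathcal V$. By the min-max principle, $K$ is within $M\beta^2$ of a matrix of rank at most $2\nu$. Finally, $\beta^2\le\varepsilon$ for some $N\le C_p''\log(2\kappa/\varepsilon)$. ∎

**Remark 2.** In the experiments of [3] (arXiv version), $\kappa$ increases about tenfold from one test to the next. The correction of the ALM mean has numerical sizes $95$, $290$, $1220$ and numerical ranks $17$, $30$, $44$. This agrees with Theorem 12, whose bounds for the size and the rank grow like $\sqrt\kappa$ and $\log\kappa$, respectively, up to the factor $\log(2\kappa/\varepsilon)$.

## 5 Geometric means of finite Toeplitz matrices

Let $T_n(f)=P_n\Lambda(f)P_n$, and let $W_n\xi=(\xi_n,\dots,\xi_1,0,0,\dots)$. It was observed in [3] that the mean of large Toeplitz matrices is numerically close to a Toeplitz matrix with corrections in two corners. We prove this in a form modelled on Widom's formula for $T_n(f)^{-1}$ [22].

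**Theorem 13.** *Let $G$ be a mean, and let $0<m\le a_i\le M$. Put $K=G(T(a))-T(g)$ and define $R_n$ by*
$$G(T_n(a_1),\dots,T_n(a_p))=T_n(g)+P_nKP_n+W_n\overline KW_n+R_n.$$
*If all the ratios $a_i/a_j$ are in $\mathrm{VMO}$, then $R_n\to0$ in the operator norm. If they are in $B_2^{1/2}$, then $R_n\to0$ in the trace norm.*

*Proof.* Let $\mathcal I$ be $\mathcal K$ in the first case and $\mathcal S_1$ in the second. By the proof of Theorem 8, $N:=M\,H(v)^*H(v)\in\mathcal I$, and $0\le K\le N$ by Theorem 7.

Put $K_n=G(T_n(a))-T_n(g)$, regarded as an operator on $\ell^2$. The proof of Theorem 7, with $P_n$ in place of $P$, gives
$$0\le K_n\le M\,P_n\Lambda(v)^*(I-P_n)\Lambda(v)P_n=P_nNP_n+W_n\overline NW_n=:N_n.$$
The last equality follows by separating the rows of $\Lambda(v)$ with index at most $0$ from those with index greater than $n$, since $v$ is real. Moreover, $W_nT_n(f)W_n=\overline{T_n(f)}$ for real $f$. So (M3) and (M5) imply $W_nR_nW_n=\overline{R_n}$.

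If finite sections satisfy $mI\le X_n\le MI$ and converge strongly to $X$, then their inverses converge strongly to $X^{-1}$. Applying this twice in (4) shows that $K_n\to K$ strongly. Also, $W_n\to0$ weakly and $K$ is compact. Therefore $\|R_nP_k\|\to0$ for each fixed $k$.

For $n\ge2k$, let $\Pi=P_k+W_nP_kW_n$. By symmetry, $\|R_n\Pi\|\to0$. Since $R_n\Pi$ has rank at most $2k$, also $\|R_n\Pi\|_{\mathcal I}\to0$.

Let $\Pi'=P_n-\Pi$. Each of the three matrices $X=K_n$, $P_nKP_n$, $W_n\overline KW_n$ satisfies $0\le X\le N_n$. The Cauchy–Schwarz inequality gives
$$\|X\Pi'\|_{\mathcal I}^2\le\|X\|_{\mathcal I}\,\|\Pi'X\Pi'\|_{\mathcal I}\le4\|N\|_{\mathcal I}\,\|(I-P_k)N(I-P_k)\|_{\mathcal I}.$$
The right-hand side does not depend on $n$ and tends to zero as $k\to\infty$. Since $R_n=R_n\Pi+R_n\Pi'$, the proof is complete. ∎

On matrices, the ALM, NBMP, weighted and Karcher means satisfy
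$$\det G(X)=\prod_i(\det X_i)^{w_i}.\tag{14}$$
For the first three this follows from the recursion (3), and for the last by taking the trace in its defining equation.

We combine (14) with the strong Szegő theorem [21, Chapter 6]: if $b>0$ and $\log b\in B_2^{1/2}$, then
$$\log\det T_n(b)=n\,\widehat{\log b}(0)+\sum_{k\ge1}k\,|\widehat{\log b}(k)|^2+o(1).$$

**Corollary 14.** *Let $G$ be a geometric mean that satisfies (14). Let $0<m\le a_i\le M$, and assume that $a_i/a_j\in B_2^{1/2}$ for all $i,j$. Then the Fredholm determinant below exists, and*
$$\log\det\big(T(g)^{-1}G(T(a_1),\dots,T(a_p))\big)=\frac12\sum_{i=1}^pw_i\sum_{k\ge1}k\,\big|\widehat{\log(a_i/g)}(k)\big|^2.$$

*Proof.* The determinant exists by Corollary 9(ii). Write $g=|h|^2$, where $\overline h$ is an outer function. Then $\Lambda(h)$ and $\Lambda(1/h)$ leave $\ell^2$ invariant. So $T(h)$ is invertible, and $T(gb)=T(h)^*T(b)T(h)$ for every $b\in L^\infty$.

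Put $b_i=a_i/g$. By (M3), the matrix $T(g)^{-1}G(T(a))$ is similar to $G(T(b))=I+K$, where $K\ge0$ is of trace class. The proof of Theorem 8 shows that $b_i\in\mathcal A_{\mathcal S_2}$. Lemma 2(ii), applied to the series of the logarithm, then gives $\log b_i\in B_2^{1/2}$. Since $\sum_iw_i\log b_i=0$, identity (14) and the strong Szegő theorem yield
$$\log\det G(T_n(b))\to\sum_iw_i\sum_{k\ge1}k\,|\widehat{\log b_i}(k)|^2.$$

On the other hand, let $\nu=\lfloor n/2\rfloor$. By Theorem 13, $G(T_n(b))$ differs by $o(1)$ in trace norm from the block diagonal matrix $I+P_\nu KP_\nu+W_nP_\nu\overline KP_\nu W_n$. By continuity of the determinant in the trace norm,
$$\det G(T_n(b))\to\det(I+K)\det(I+\overline K)=\det(I+K)^2.$$
Comparing the two limits proves the formula. ∎

Thus, although the corrections of the ALM, NBMP and Karcher means are different in general, this determinant is the same for all three and can be computed from the symbols alone.

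## 6 Conclusions and open issues

For positive definite quasi-Toeplitz matrices with bounded scalar symbols and corrections in a given ideal, the ratios of the symbols decide whether a geometric mean is again Toeplitz plus an element of that ideal. For symbols in the Wiener algebra and corrections with the decay property, the mean has the same structure and the iterations (3) converge in the infinity norm.

Some questions remain. Our proof of necessity uses scalar symbols, through (2) and the last identity in (8), and we do not know the corresponding criterion for block Toeplitz matrices. Symbols that are not bounded away from zero are not covered. Finally, we have not proved lower bounds that match Theorem 12.
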